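# Particle algorithms train generator networks to the data distribution without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuntz et al. (2023) proposed fitting latent variable models by evolving the parameters together with a cloud of particles, and found that this trains generator networks well. The guarantees obtained since rely on concavity or log-Sobolev inequalities that such networks lack. Here, we prove that the algorithms learn the data distribution regardless, provided that the particles start at the data or at an encoding of it. The cause is a symmetry: the generator can absorb reparametrizations of the latent space, and this forces the particles collectively to follow an Ornstein–Uhlenbeck flow. For a Fourier-feature generator, particle gradient descent with one particle per datapoint attains near-minimax rates in polynomially many steps, for data with any number of modes. For deep residual generators with exact M steps, the rate's exponent is dimension-free. Among the infinitely many generators that fit the data, the algorithms select the probability flow map of a diffusion model.

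## 1 INTRODUCTION

A generator network models a datapoint $y\in\mathbb R^D$ as a noisy image of a latent vector $x\in\mathbb R^d$ drawn from the standard Gaussian $\gamma$:

$$p_f(y|x):=\mathcal N(y;f(x),\sigma^2I_D),\qquad p_f(y):=\int p_f(y|x)\gamma(x)dx.\tag{1}$$

We are given independent draws $\mathbf y=(y^1,\dots,y^M)$ from an unknown distribution $\nu$. We choose $f$ in a class $\mathcal F$ by maximizing $\sum_m\log p_f(y^m)-R(f)$, where $R\ge0$ is a penalty such as weight decay.

The integral in (1) is intractable. Kuntz et al. (2023) avoid it by discretizing gradient flows of the free energy of Neal and Hinton (1998). They attach particles $\mathbf x=(x^1,\dots,x^M)$ to the data and work with the complete-data log-likelihood, which here reads

$$\ell(f,\mathbf x):=-S(f;\mathbf x,\mathbf y)-R(f)-\tfrac12|\mathbf x|^2,\qquad S(f;\mathbf x,\mathbf y):=\frac1{2\sigma^2}\sum_{m=1}^M|y^m-f(x^m)|^2.\tag{2}$$

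Their *particle gradient descent* (PGD) takes a gradient step in the generator's parameters and a Langevin step in the particles. Their *particle marginal gradient descent* (PMGD) replaces the gradient step with an exact M step, which is a regression of the data on the particles:

$$U(\mathbf x,\mathbf y):=\min_{f\in\mathcal F}\{S(f;\mathbf x,\mathbf y)+R(f)\},\quad\text{with minimizer }\hat f(\mathbf x,\mathbf y).\tag{3}$$

With one particle per datapoint, PMGD's continuum limit is

$$d\mathbf X_t=-[\mathbf X_t+\nabla_{\mathbf x}U(\mathbf X_t,\mathbf Y)]dt+\sqrt2\,d\mathbf W_t,\qquad f_t:=\hat f(\mathbf X_t,\mathbf Y).\tag{4}$$

Generator networks were the hardest test in that paper, and PGD's success on them raises two questions.

- **(Q1)** Does the trained model get close to $\nu$ in a reasonable amount of time?
- **(Q2)** If so, which of the many generators that fit $\nu$ does training select?

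Standard theory gives little hope for either. The likelihood is not concave, and it has uninformative stationary points (for centred data, the zero generator is one). The posteriors can be multimodal, so the Langevin steps need not mix.

We answer both questions when the initial particles carry information about their datapoints. Two such initializations are the following, where $\xi^m$ denotes fresh standard Gaussian noise.

- **(I1)** With $d=D$, set $X_0^m:=\sqrt{1-\sigma^2}\,Y^m+\sigma\xi^m$.
- **(I2)** Given raw data $Z^m$ and an encoder, such as the identity or a projection, set $X_0^m:=\mathrm{enc}(Z^m)$ and train on $Y^m:=Z^m+\sigma\xi^m$.

Neither requires a good initial model. For instance, (I1) is an exact E step for the generator $x\mapsto\sqrt{1-\sigma^2}\,x$, for which $p_f=\gamma$ whatever $\nu$ may be.

**Related literature and contributions.** Quantitative guarantees for PGD and its relatives assume that $\ell$ is strongly concave or satisfies an extended log-Sobolev inequality (Akyildiz et al., 2025; Caprio et al., 2025; Lim et al., 2024; Valsecchi Oliva and Akyildiz, 2024). Either assumption makes every stationary point optimal. Sharrock and Akyildiz (2026) modify the algorithm so that particles are carried along with the posterior. For variational autoencoders, Surendran et al. (2024) prove convergence to stationary points. Chae et al. (2023) and Kwon and Chae (2024) obtain statistical rates for (1), but take the likelihood's global maximizer as given. The noise in (I2) is the data perturbation of Chae et al. (2023).

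The closest precedent for our mechanism is the informal remark in Han et al. (2017, Sec. 6.2) that EM shifts the aggregate posterior towards the prior. Other methods build a flow between noise and data into the algorithm, by learning its score or by training along it (Song et al., 2021; Chen et al., 2023; Cheng et al., 2024; Han et al., 2026). PGD does nothing of the kind.

Our proofs borrow Yau's (1991) relative entropy method, an information inequality of Zhang (2006), and Maurey's sampling argument (cf. Barron, 1993). Latent reparametrizations also underlie parameter-expanded EM (Liu et al., 1998), and a marginal that diffuses freely is familiar from the adaptive biasing force method (Lelièvre et al., 2008).

We contribute three results.

1. For general generator classes, (4) learns $\nu$ in time $O(\log M)$, with an error comparable to that of a supervised regression (Thrm. 1). We also identify the generator that it selects (Thrm. 2).
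2. For a Fourier-feature generator, the fully discrete PGD attains near-minimax rates in polynomially many steps (Thrm. 3, Cor. 1). We know of no earlier guarantee for likelihood training of (1) that covers optimization, inference, and estimation over a nonparametric class of distributions.
3. For residual networks of unbounded depth and exact M steps, we obtain a rate with a dimension-free exponent (Thrm. 4).

**Setting, notation, and standing assumptions.** We take $\sigma\in(0,1]$. The pairs $(X_0^m,Y^m)$ are i.i.d. with law $\rho$, whose marginals are $g_0$ and $\nu$. We identify measures with their densities, let $q_t$ be the law of $\mathbf X_t$ given $\mathbf Y$, and use the distances

$$\mathsf h(p,p')^2:=\int(\sqrt p-\sqrt{p'})^2,\qquad \mathsf d_\sigma(f,f')^2:=\int1\wedge\frac{|f-f'|^2}{\sigma^2}\,d\gamma.$$

Note that $\mathsf d_1\le\mathsf d_\sigma$. By the convexity of $\mathsf h^2$, we also have $\mathsf h(p_f,p_{f'})\le\sqrt2\,\mathsf d_\sigma(f,f')$.

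We assume that each sublevel set of $R$ is uniformly bounded, uniformly Lipschitz, and closed under locally uniform convergence. The minimum in (3) is then attained, and we fix a measurable minimizer. Moreover, $U(\cdot,\mathbf y)$ is bounded and Lipschitz, so (4) has a unique weak solution by Girsanov's theorem.

Lastly, let $g_t$ be the law of $e^{-t}X_0^1+\sqrt{1-e^{-2t}}\,\xi$. This is the Ornstein–Uhlenbeck (OU) flow from $g_0$ to $g_\infty:=\gamma$. Set $\psi_t:=\log(g_t/\gamma)$.

**Assumption 1.** $\chi^2:=\int g_0^2/\gamma-1$ is finite, $\psi_0$ is $C^2$, and there is a $C_0$ such that $|\nabla\psi_t(0)|+\|\nabla^2\psi_t\|_\infty\le C_0e^{-t}$ for all $t\ge0$.

This holds, for instance, for any distribution with bounded support once a little Gaussian noise is added to it (App. B.3).

## 2 LEARNING WITHOUT MIXING

Let $\Phi_t$ be the flow of the *probability flow equation* $\dot x=-\nabla\psi_t(x)$, which transports $g_0$ to $g_t$, and set $T_t:=\Phi_t^{-1}$. As $t\to\infty$, $T_t$ converges to a bi-Lipschitz map $T_\infty$ that pushes $\gamma$ to $g_0$. This is the map of Kim and Milman (2012), and it is what a diffusion model's deterministic sampler computes (Song et al., 2021). We call it the *probability flow map* of $g_0$. An idealized example shows why it matters here.

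**Example 1.** Suppose that we have infinite data, no penalty, and $Y=\bar f(X_0)+\sigma\xi$. Set $f_t:=\bar f\circ T_t$, and let $q_t(\cdot|y)$ be the law of $\Phi_t(X_0)$ given $Y=y$. Then $f_t(x)=\mathbb E[Y|\Phi_t(X_0)=x]$, so $f_t$ solves the M step. Also, $q_t(x|y)\propto g_t(x)p_{f_t}(y|x)$, so the Langevin dynamics move $q_t(\cdot|y)$ with velocity

$$-\nabla_x\log\frac{q_t(x|y)}{\gamma(x)p_{f_t}(y|x)}=-\nabla\psi_t(x),$$

which is the velocity of $\Phi_t$. Hence $(f_t,q_t)$ solves the flow underlying PMGD. The likelihood has cancelled from the velocity, and with it every barrier between posterior modes.

With finite data, the generator must be penalized, it is fitted to the very particles that it drives, and the cancellation is no longer exact. Two assumptions let us control the damage. The first says that small reparametrizations of the latent space change the penalty little. Call a Lipschitz vector field $w$ on $\mathbb R^d$ *$c$-admissible* if, for every $f$ in $\mathcal F$, the map $f\circ(\mathrm{id}+\delta w)$ lies in $\mathcal F$ for small $\delta>0$ and

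$$R(f\circ(\mathrm{id}+\delta w))\le(1+c\delta)R(f)+o(\delta).$$

**Assumption 2.** For each $t>0$, $\nabla\psi_t$ is a pointwise limit of convex combinations of $c_t$-admissible fields, where $c_t\ge0$ and $\Lambda:=\int_0^\infty c_tdt<\infty$.

The second assumption is a PAC-Bayes measure of the size of $\mathcal F$. It says that each generator can be replaced by a nearby one that is cheap to describe.

**Assumption 3.** There are a law $\Pi$ on continuous maps $\mathbb R^d\to\mathbb R^D$, a Markov kernel $(f,\mathbf x)\mapsto\kappa_{f,\mathbf x}$, a function $\omega\ge0$ on $\mathbb R^d$, and $\alpha\in[0,1/4]$ with the following property. For all $f\in\mathcal F$, $\mathbf x$, and $\mathbf y$, if $\tilde f\sim\kappa_{f,\mathbf x}$ then

$$\mathrm{KL}(\kappa_{f,\mathbf x}\|\Pi)+M\,\mathbb E\,\mathsf d_\sigma(\tilde f,f)^2+\big[(1-\alpha)\mathbb ES(\tilde f;\mathbf x,\mathbf y)-S(f;\mathbf x,\mathbf y)\big]_+\le\frac{R(f)}2+\sum_{m=1}^M\omega(x^m).\tag{5}$$

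We verify both assumptions for concrete classes in Sec. 3. Define

$$\eta:=2\alpha D+\sup_{t\in[0,\infty]}\log\int e^{2\omega}dg_t,\qquad B(f):=\mathrm{KL}\big(\rho\,\|\,g_0(x)p_f(y|x)\big),$$

$$\varepsilon^2:=e^{2\Lambda}\Big(\eta+2\inf_{f\in\mathcal F}\{B(f)+R(f)/M\}\Big).\tag{6}$$

The bracket in (6) is the usual sum of estimation and approximation errors for regressing $Y$ on $X_0$. Under (I2), convexity gives

$$B(f)\le\frac{\mathbb E|Z-f(\mathrm{enc}(Z))|^2}{2\sigma^2}.$$

The law $q_t$ follows the gradient flow of the particle system's free energy, $F(q):=\mathrm{KL}(q\|\gamma^{\otimes M})+\int U(\cdot,\mathbf Y)dq$ (Kuntz et al., 2023, App. G).

**Theorem 1.** If Assumpts. 1–3 hold and $\varepsilon<\infty$, then for all $t\ge0$,

$$\mathbb E[\mathsf h(\nu,p_{f_t})^2]^{1/2}\le3\varepsilon+\chi e^{-t},\tag{7}$$

$$M^{-1}\mathrm{KL}\big(\mathrm{Law}(\mathbf X_t)\,\|\,g_t^{\otimes M}\big)\le\varepsilon^2,\tag{8}$$

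$$M^{-1}\mathbb E[F(q_t)-\min F]\le2\varepsilon^2+\chi^2e^{-2t}.\tag{9}$$

See App. A for the proof. The theorem answers (Q1). The model approaches $\nu$, and the free energy approaches its global minimum, at the speed of the OU flow. No mixing constant of any posterior appears.

The proof compares $q_t$ with the moving measure $g_t^{\otimes M}e^{-U}$ instead of the equilibrium $\gamma^{\otimes M}e^{-U}$. The relative entropy between the two depends on $\nabla U$ only through a negative term and the derivative of $U$ along the probability flow. The generator can undo that motion, so the derivative is at most $c_tR(\hat f)$. The same computation answers (Q2).

**Theorem 2.** In the setting of Thrm. 1, let $\bar f:\mathbb R^d\to\mathbb R^D$ be Lipschitz and $C^1$, and set $\delta_0^2:=\mathbb E|Y^1-\bar f(X_0^1)|^2$. For all $t\ge0$,

$$\mathbb E[\mathsf d_1(f_t,\bar f\circ T_\infty)^2]^{1/2}\le C\big(\delta_0+\sigma+(1+\sqrt t)\varepsilon+e^{-t}\big),\tag{10}$$

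where $C$ depends only on $d$, $D$, $C_0$, $\chi$, and $\mathrm{Lip}(\bar f)$.

When the particles start at the data, we may take $\bar f=\mathrm{id}$, and $\delta_0=O(\sigma)$. For small $\sigma$ and $\varepsilon$, the trained generator therefore computes in one evaluation the map that a diffusion model obtains by solving an ODE. The algorithm never estimates a score.

## 3 TWO CLASSES OF GENERATORS

### 3.1 Fourier features

Fix an integer $s>d/2+1$ and a step size $h\le1$. Let $\mu(dw):=(2\pi)^{-d}(1+|w|^2)^{-s}dw$, a finite measure with finite second moment. Round each $w$ with $|w|\le h^{-1/2}$ towards zero onto the lattice $\sqrt h\,\mathbb Z^d$, and send all other $w$ to $0$. This turns $\mu$ into $O(h^{-d})$ atoms $w_j$ with masses $\mu_j$. The generator is the two-layer network

$$f_\theta(x):=\theta\varphi(x),\qquad\varphi(x):=\big(\sqrt{\mu_j}\cos(w_j\cdot x),\ \sqrt{\mu_j}\sin(w_j\cdot x)\big)_j.$$

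We train its output weights $\theta$ with weight decay $\frac\lambda2|\theta|^2$, and write $\ell(\theta,\mathbf x)$ for (2). Alg. 1 is PGD with separate step sizes for the parameters and the particles, as in Kuntz et al. (2023, Sec. 2).

> **Algorithm 1.** PGD with one particle per datapoint.
>
> 1. **Inputs:** $h$, $K$, $\lambda$, and $\mathbf X_0$. Set $\theta_0:=0$ and $L:=\lambda+M\mu(\mathbb R^d)/\sigma^2$.
> 2. **For** $k=0,\dots,K-1$, with $\mathbf W_k$ i.i.d. standard Gaussian, set
> $$\theta_{k+1}=\theta_k+L^{-1}\nabla_\theta\ell(\theta_k,\mathbf X_k),\qquad\mathbf X_{k+1}=\mathbf X_k+h\nabla_{\mathbf x}\ell(\theta_k,\mathbf X_k)+\sqrt{2h}\,\mathbf W_k.$$
> 3. **Return** $f_{\rm out}:=f_{\theta_K}$.

**Theorem 3.** Suppose that Assumpt. 1 holds, that $\nu$ has moments of all orders, and that

$$\Lambda_s:=\int_0^\infty\max_{2\le j\le s+1}\|\nabla^j\psi_t\|_\infty\,dt<\infty.$$

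Let $M\ge3$, $\sigma\in[M^{-1/2},1]$, and $\lambda:=(M/\sigma^2)^{d/(2s+d)}$. There is an absolute constant $c_0$ such that Alg. 1, run with $h=M^{-c_0}$ and $K=\lceil h^{-1}\log M\rceil$, satisfies

$$\mathbb E\,\mathsf h(\nu,p_{f_{\rm out}})^2\le C\varepsilon_M^2,\qquad\varepsilon_M^2:=\inf_{f\in H^s}\Big\{B(f)+\frac\lambda M\big(\|f\|_{H^s}^2+(\log M)^{d/2+1}\big)\Big\}.$$

Here, $C$ depends only on $d$, $D$, $s$, and upper bounds for $\chi$, $\Lambda_s$, and the moments of $\nu$. Moreover, (10) holds with $(f_{\rm out},C\varepsilon_M,\log M)$ in place of $(f_t,\varepsilon,t)$.

For fixed $d$, the running time is polynomial in $M$. Below, $\tilde O$ hides powers of $\log M$ and constants independent of $M$.

**Corollary 1.** Run Alg. 1 as in Thrm. 3.

**(a) Arbitrary modes.** Let $d=D$, and let $\nu$ be the law of $Z+\tau\xi$, where $Z$ is any bounded random vector and $\tau\in(0,1]$. Use (I1) with $\sigma=M^{-1/2}$. If $T^\nu$ is the probability flow map of $\nu$, then

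$$\mathbb E\,\mathsf h(\nu,p_{f_{\rm out}})^2+\mathbb E\,\mathsf d_1(f_{\rm out},T^\nu)^2=\tilde O\big(M^{-1+2d/(2s+d)}\big).$$

**(b) Smooth densities.** Let $d=D$, and let $\beta\ge2$ be an integer exceeding $d/2$. Let $Z$ have density $\nu_0=\varrho\gamma$, where $\inf\varrho>0$, the derivatives of $\varrho$ of orders $0,\dots,\beta$ are bounded, and those of order $\beta$ are Hölder continuous with some exponent $\delta\in(0,1]$. Use (I2) with $\mathrm{enc}=\mathrm{id}$, $s=\beta+1$, and $\sigma=M^{-1/(2\beta+d)}$. Let $\mathsf N$ denote convolution with $\mathcal N(0,\sigma^2I_d)$, and set $n:=\lceil\beta/2\rceil$. Then

$$\mathbb E\Big\|\nu_0-\sum_{j=1}^n(-1)^{j-1}\binom nj\mathsf N^{j-1}p_{f_{\rm out}}\Big\|_{L^1}=\tilde O\big(M^{-\beta/(2\beta+d)}\big).$$

**(c) Low-dimensional data.** Let $d\le D$, and suppose that $Z=\bar f(\mathrm{enc}(Z))$ for an unknown $\bar f$ with bounded derivatives of orders $1,\dots,s$. Suppose that the law of $\mathrm{enc}(Z)$ is of the type in (a). Use (I2) with $\sigma$ fixed. Then

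$$\mathbb E\,\mathsf h(\nu,p_{f_{\rm out}})^2=\tilde O\big(M^{-2s/(2s+d)}\big).$$

See App. B for the proofs. Part (a) covers data produced by any generator network with bounded output and noise level $\tau$, whatever its architecture. Because $s$ is ours to choose, the rate is within an arbitrarily small power of the parametric rate $1/M$. In (b), $\beta/(2\beta+d)$ is the minimax exponent for smoothness $\beta$ (e.g. Yang and Barron, 1999), and $\delta$ may be arbitrarily small. For $\beta=2$, the estimator is $p_{f_{\rm out}}$ itself.

**The particles have not mixed.** Consider (4) in the setting of (a), with the Sobolev class that Alg. 1 approximates (App. B.1). Its equilibrium $\gamma^{\otimes M}e^{-U}$ is invariant under $\mathbf x\mapsto-\mathbf x$, which replaces $\hat f$ with $\hat f(-\,\cdot)$. At equilibrium, $\hat f$ is therefore $\mathsf d_1$-closer to $T^\nu$ than to $T^\nu(-\,\cdot)$ with probability at most $1/2$. At time $\log M$, this probability tends to $1$, by Thrm. 2 and the injectivity of $T^\nu$. So the model is trained while the particles are still at total variation distance at least $1/2-o(1)$ from equilibrium.

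### 3.2 Deep residual networks

Let $\mathcal B$ be a family of 1-Lipschitz vector fields on $\mathbb R^d$, each bounded by $1$, which we call *blocks*. We assume that they have $P$ parameters, in the following sense. There are $A\ge e$ and $P\ge1$ such that, for each $\delta\le1$, some set of at most $(A/\delta)^P$ blocks approximates every block to within $\delta(1+|x|)$ at all $x$.

Fix a bounded, 1-Lipschitz output map $\bar f:\mathbb R^d\to\mathbb R^D$, and consider the networks

$$\bar f\circ(\mathrm{id}+a_k\phi_k)\circ\dots\circ(\mathrm{id}+a_1\phi_1),\qquad k\ge0,\quad a_i\ge0,\quad\phi_i\in\mathcal B.$$

Let $\mathrm{len}(f)$ be the infimum of those $r$ for which $f$ is a locally uniform limit of networks with $\sum_ia_i\le r$. Take $\mathcal F:=\{\mathrm{len}<\infty\}$ and $R(f):=\lambda e^{4\,\mathrm{len}(f)}$.

**Theorem 4.** Suppose that Assumpt. 1 holds and that each $\nabla\psi_t$ equals $b_t\ge0$ times a pointwise limit of convex combinations of blocks, with $\Lambda_{\mathcal B}:=\int_0^\infty b_tdt<\infty$. Set

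$$\epsilon:=\left(\frac{PD\log(AMd(1+\chi^2))}{M\sigma^2}\right)^{1/3}.$$

There are absolute constants $C_1$ and $C$ such that, if $\lambda=C_1M\epsilon$, then (4) satisfies

$$\mathbb E[\mathsf h(\nu,p_{f_t})^2]^{1/2}\le Ce^{4\Lambda_{\mathcal B}}\big(\epsilon+B(\bar f)\big)^{1/2}+\chi e^{-t}\qquad\forall t\ge0.$$

See App. C for the proof. The hypothesis is a Barron-type bound on the scores that a diffusion model would have to learn. Under (I2) with $\mathrm{enc}=\mathrm{id}$, letting $\bar f$ be the projection onto a large ball makes $B(\bar f)$ as small as we like at no cost.

**Example 2.** Let $g_0=\sum_{j=1}^J\pi_j\mathcal N(m_j,I_d)$ with $|m_j|\le b$. Then

$$\nabla\psi_t(x)=e^{-t}\sum_jm_j\,\mathrm{softmax}_j\big(e^{-t}m_j\cdot x-e^{-2t}|m_j|^2/2+\log\pi_j\big).$$

Take the blocks $\sum_ju_j\,\mathrm{softmax}_j(w_j\cdot x+c_j)$ with $|u_j|\le1/(1+b)$, $|w_j|\le b$, and $|c_j|\le b^2-\log\min_i\pi_i$. A volume bound gives $P=J(2d+1)$ and $A=O(1+b^2-\log\min_i\pi_i)$. Also, $\Lambda_{\mathcal B}\le b(1+b)$ and $1+\chi^2\le e^{b^2}$. For fixed $b$, the sample size needed for a given accuracy is thus polynomial in $d$, $J$, $1/\sigma$, and $\log A$.

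## 4 DISCUSSION

Analyses of Monte Carlo alternatives to EM usually show that the particles track the posterior, and then that the likelihood's landscape is benign. For generator networks, neither step is needed. A flexible generator adapts to whichever particles it is given, so it is enough that they end up distributed according to the prior. The Langevin noise achieves this at the speed of the OU flow. The model's non-identifiability, normally a nuisance, is what makes the argument work.

This has two practical consequences. First, it suggests starting the particles from an autoencoder's codes and fitting the generator quickly relative to the particles' motion. Second, by (8), the aggregate posterior then approaches the prior. The mismatch between the two reported in Kuntz et al. (2023, App. E.4) is therefore not inherent to particle training.

**Limitations.** Our bounds say nothing about particles drawn from the prior, as in the experiments of Kuntz et al. (2023), because $B$ is then large. The factor $e^\Lambda$ grows exponentially with the separation between modes, and it also multiplies the encoder's error. In Thrm. 3, the number of features is exponential in $d$, and we have not optimized $c_0$. Thrm. 4 concerns continuous time and assumes exact solutions of a nonconvex regression problem. We have not treated minibatches, or several particles per datapoint.

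## References

Akyildiz, Ö. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2025). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM: Probab. Stat.* arXiv:2303.13429.

Ambrosio, L., Gigli, N., and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39.

Bogachev, V. I., Krylov, N. V., Röckner, M., and Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations*. AMS.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 26.

Chae, M., Kim, D., Kim, Y., and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 24.

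Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.

Cheng, X., Lu, J., Tan, Y., and Xie, Y. (2024). Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. *IEEE Trans. Inf. Theory*. arXiv:2310.17582.

Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 79.

Han, J., Li, P., Guo, Q., Xu, R., Ermon, S., and Candès, E. J. (2026). One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755.

Han, T., Lu, Y., Zhu, S.-C., and Wu, Y. N. (2017). Alternating back-propagation for generator network. *AAAI*. arXiv:1606.08571.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*. arXiv:2204.12965.

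Kwon, H. K. and Chae, M. (2024). Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. *AISTATS*. arXiv:2305.06755.

Lelièvre, T., Rousset, M., and Stoltz, G. (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity*, 21.

Lim, J. N., Kuntz, J., Power, S., and Johansen, A. M. (2024). Momentum particle maximum likelihood. *ICML*.

Liu, C., Rubin, D. B., and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, 85.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Sharrock, L. and Akyildiz, Ö. D. (2026). Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

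Surendran, S., Godichon-Baggioni, A., and Le Corff, S. (2024). Theoretical convergence guarantees for variational autoencoders. arXiv:2410.16750.

Valsecchi Oliva, P. F. and Akyildiz, Ö. D. (2024). Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27.

Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.*, 22.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34.

## A PROOFS OF THEOREMS 1 AND 2

Set $G_t:=g_t^{\otimes M}$ and $\Psi_t(\mathbf x):=\sum_m\psi_t(x^m)$. Gradients are taken in $\mathbf x$, and we omit the arguments $(\mathbf x,\mathbf y)$ of $S$, $U$, and $\hat f$. We repeatedly use the Donsker–Varadhan inequality,

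$$\mathbb E_{\mathbb Q}[\phi]\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}[e^\phi],\tag{11}$$

and the OU semigroup's spectral gap, which gives

$$\mathsf h(g_t,\gamma)^2\le\int g_t^2/\gamma-1\le\chi^2e^{-2t}.\tag{12}$$

We first settle integrability. Because $\varepsilon<\infty$, some $f\in\mathcal F$ has $B(f)<\infty$. This $f$ is bounded, so (11) gives $\mathbb E|Y^1|^2<\infty$, and hence $\mathrm{KL}(\rho\|\gamma\otimes\mathcal N(0,\sigma^2I_D))<\infty$. By the chain rule, $\int\nu\log\nu$ and $\mathbb E\,\mathrm{KL}(q_0\|G_\infty)$ are finite. Comparing $\hat f$ with $f$ in (3) gives $R(\hat f)\le U\le C(1+|\mathbf y|^2)$, which is integrable.

### A.1 Entropy relative to the OU flow

**Lemma 1.** Fix $\mathbf y$ such that $\mathrm{KL}(q_0\|G_\infty)<\infty$, and set

$$e_t:=\nabla\log(q_t/G_t)+\nabla U,\qquad H_t:=\mathrm{KL}(q_t\|G_t)+\int U\,dq_t.$$

Then $q_t$ solves the continuity equation with velocity $-\nabla\Psi_t-e_t$, and

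$$H_t=H_0-\int_0^t\!\!\int\big(|e_u|^2+\nabla U\cdot\nabla\Psi_u\big)dq_u\,du.\tag{13}$$

*Proof.* The drift in (4) is a bounded perturbation of the OU drift. So $q_t$ has a density, and its second moments are bounded on compact time intervals.

We use two standard facts. First, a solution of a Fokker–Planck equation with constant diffusion, finite initial entropy, bounded second moments, and square-integrable drift satisfies $\int_0^t\int|\nabla\log q_u|^2dq_udu<\infty$ (Bogachev et al., 2015, Thrm. 7.4.1). Hence $q_t$ solves the continuity equation with the square-integrable velocity

$$v_t:=-\nabla\log(q_t/G_\infty)-\nabla U=-\nabla\Psi_t-e_t.$$

Second, along such a curve, $\mathrm{KL}(q_t\|G_\infty)$ is absolutely continuous with derivative $\int v_t\cdot\nabla\log(q_t/G_\infty)dq_t$ (Ambrosio et al., 2005, Sec. 10.1.2 and Thrm. 10.4.9). Mollifying $U$ shows that $\int Udq_t$ has derivative $\int v_t\cdot\nabla Udq_t$. Therefore,

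$$\frac d{dt}F(q_t)=-\int|v_t|^2dq_t.$$

Let $\mathcal L:=\Delta-\mathbf x\cdot\nabla$. Since $\partial_te^{\Psi_t}=\mathcal Le^{\Psi_t}$, we have $\partial_t\Psi_t=\mathcal L\Psi_t+|\nabla\Psi_t|^2$. By Assumpt. 1, $\Psi_t$, $\mathcal L\Psi_t$, and $|\nabla\Psi_t|^2$ grow at most quadratically. Itô's formula then gives

$$\frac d{dt}\int\Psi_tdq_t=\int\big(2\mathcal L\Psi_t+|\nabla\Psi_t|^2-\nabla U\cdot\nabla\Psi_t\big)dq_t.$$

Integrating by parts,

$$\int\mathcal L\Psi_tdq_t=-\int\nabla\Psi_t\cdot\nabla\log(q_t/G_\infty)dq_t=\int\nabla\Psi_t\cdot(v_t+\nabla U)dq_t.$$

Because $H_t=F(q_t)-\int\Psi_tdq_t$, it follows that $\dot H_t=-\int(|v_t+\nabla\Psi_t|^2+\nabla U\cdot\nabla\Psi_t)dq_t$, which is (13). ∎

**Lemma 2.** For $t>0$, wherever $U(\cdot,\mathbf y)$ is differentiable, $-\nabla U\cdot\nabla\Psi_t\le c_tR(\hat f)$.

*Proof.* Let $w$ be $c_t$-admissible. For small $\delta$, let $x^m_\delta$ solve $x_\delta^m+\delta w(x^m_\delta)=x^m$, so that $x_\delta^m=x^m-\delta w(x^m)+O(\delta^2)$. The generator $\hat f\circ(\mathrm{id}+\delta w)$ takes the same values at the points $x_\delta^m$ as $\hat f$ does at the points $x^m$. Using it as a competitor in (3),

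$$U(\mathbf x_\delta,\mathbf y)\le U(\mathbf x,\mathbf y)+\delta c_tR(\hat f)+o(\delta).$$

Hence $-\sum_m\nabla_{x^m}U\cdot w(x^m)\le c_tR(\hat f)$. This inequality is preserved by convex combinations and pointwise limits of fields $w$. ∎

### A.2 The entropy controls the penalty

Fix $t\in[0,\infty]$. Let $\mathbf X$ be any random vector whose law $q$ given $\mathbf Y$ satisfies $\mathbb E\,\mathrm{KL}(q\|G_t)<\infty$, and define

$$\mathcal E:=\mathbb E[\mathrm{KL}(q\|G_t)+U]+M\int\nu\log\nu+\frac{MD}2\log(2\pi\sigma^2),\qquad\mathcal A:=2\mathcal E+M\eta.$$

Write $\kappa:=\kappa_{\hat f,\mathbf X}$, draw $\tilde f\sim\kappa$, and let $\mathbb Q$ be the law of $(\mathbf X,\mathbf Y,\tilde f)$. Let $\mathbb P$ be the law under which $\tilde f\sim\Pi$ and $\mathbf X\sim G_t$ are independent, and $Y^m=\tilde f(X^m)+\sigma\xi^m$. Under $\mathbb P$, $2S(\tilde f)$ is chi-squared with $MD$ degrees of freedom and is independent of $\mathbf X$.

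**Lemma 3.** We have

$$\mathrm{KL}(\mathbb Q\|\mathbb P)+\mathbb ER(\hat f)\le\mathcal A,\qquad\mathbb E\big[\mathrm{KL}(\kappa\|\Pi)+M\mathsf d_\sigma(\tilde f,\hat f)^2\big]\le\frac{\mathcal A+M\eta}2.\tag{14}$$

*Proof.* Set $\Omega:=\sum_m\omega(X^m)$. It is integrable by (11), so $\mathrm{KL}(\kappa\|\Pi)$ and $S(\tilde f)$ are integrable by (5). Writing out $d\mathbb Q/d\mathbb P$ and applying (5),

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal E+\mathbb E\big[\mathrm{KL}(\kappa\|\Pi)+S(\tilde f)-S(\hat f)-R(\hat f)\big]\le\mathcal E-\tfrac12\mathbb ER(\hat f)+\mathbb E[\Omega+\alpha S(\tilde f)].$$

In particular, the left-hand side is finite. Since $-\log(1-2\alpha)\le4\alpha$, (11) gives

$$2\,\mathbb E[\Omega+\alpha S(\tilde f)]\le\mathrm{KL}(\mathbb Q\|\mathbb P)+M\eta.\tag{15}$$

These two displays yield the first inequality in (14). By (5), the left-hand side of the second is at most $\frac12\mathbb ER(\hat f)+\mathbb E\Omega$. Now apply (15) and the first inequality. ∎

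### A.3 Proof of Theorem 1

Write $\mathcal E_t$ and $\mathcal A_t$ for the above quantities when $\mathbf X=\mathbf X_t$. Note that $\mathcal E_t-\mathbb EH_t$ does not depend on $t$. For every $f\in\mathcal F$, the bound $U\le S(f)+R(f)$ gives $\mathcal E_0\le MB(f)+R(f)$. Hence $\mathcal A_0\le e^{-2\Lambda}M\varepsilon^2$.

Lems. 1 and 2 show that $\mathcal A_t$ is bounded above, so Lem. 3 applies. Together, the three lemmas give

$$\mathcal A_t+2\int_0^t\mathbb E|e_u(\mathbf X_u)|^2du\le\mathcal A_0+2\int_0^tc_u\mathbb ER(f_u)du\le\mathcal A_0+2\int_0^tc_u\mathcal A_udu.$$

By Grönwall's inequality,

$$\mathcal A_t+2\int_0^t\mathbb E|e_u(\mathbf X_u)|^2du\le M\varepsilon^2.\tag{16}$$

As $\eta\le\varepsilon^2$, both left-hand sides in (14) are at most $M\varepsilon^2$. Taking the $\mathbf X$-marginals of $\mathbb Q$ and $\mathbb P$ proves (8).

For (7), let $Q$ be the law of $\mathbf Y$ given $\tilde f$ under $\mathbb Q$, and set $\tilde p:=\int p_{\tilde f}(\cdot|x)g_t(x)dx$. As in Zhang (2006), Jensen's inequality gives

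$$M\mathsf h(\nu,\tilde p)^2\le-2M\log\int\sqrt{\nu\tilde p}\le\mathrm{KL}(Q\|\tilde p^{\otimes M})+\mathrm{KL}(Q\|\nu^{\otimes M}).$$

By the chain rule and data processing, the first term has mean at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$. The mean of the second is the mutual information between $\mathbf Y$ and $\tilde f$, which is at most $\mathbb E\,\mathrm{KL}(\kappa\|\Pi)$. Thus $\mathbb E\,\mathsf h(\nu,\tilde p)^2\le2\varepsilon^2$.

Next, $\mathsf h(\tilde p,p_{\tilde f})\le\mathsf h(g_t,\gamma)\le\chi e^{-t}$ by (12), and $\mathbb E\,\mathsf h(p_{\tilde f},p_{f_t})^2\le2\,\mathbb E\,\mathsf d_\sigma(\tilde f,f_t)^2\le2\varepsilon^2$. The triangle inequality gives (7).

For (9), apply Lem. 3 with $t=\infty$ to the minimizer of $F$. It shows that the corresponding $\mathcal E$ is at least $-M\eta/2$. Since $F(q_t)=H_t+\int\Psi_tdq_t$,

$$\mathbb E[F(q_t)-\min F]\le\mathcal A_t/2+\mathbb E\Psi_t(\mathbf X_t).$$

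By (8), (11), and (12), $\mathbb E\Psi_t(\mathbf X_t)\le M\varepsilon^2+M\chi^2e^{-2t}$. Combining this with (16) gives (9). ∎

### A.4 Proof of Theorem 2

By Assumpt. 1, $\Phi_t$ and $T_t$ are $e^{C_0}$-Lipschitz. Differentiating $T_t\circ\Phi_t=\mathrm{id}$ gives $\partial_tT_t=(\nabla T_t)\nabla\psi_t$, so

$$|\partial_tT_t(x)|\le C_0e^{C_0}e^{-t}(1+|x|).\tag{17}$$

Hence $T_\infty$ exists. Setting $\bar f_t:=\bar f\circ T_t$, we also have $\mathsf d_1(\bar f_t,\bar f\circ T_\infty)\le Ce^{-t}$.

The function $\zeta_t(\mathbf x):=\sum_m|Y^m-\bar f_t(x^m)|^2$ satisfies $\partial_t\zeta_t=\nabla\zeta_t\cdot\nabla\Psi_t$ and $|\nabla\zeta_t|\le C\sqrt{\zeta_t}$. Its gradient grows linearly, so it is a valid test function for the continuity equation in Lem. 1. Evaluating everything at $\mathbf X_t$,

$$\frac d{dt}\mathbb E\zeta_t=-\mathbb E[\nabla\zeta_t\cdot e_t]\le C(\mathbb E\zeta_t)^{1/2}(\mathbb E|e_t|^2)^{1/2}.$$

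With (16), this gives $(\mathbb E\zeta_t/M)^{1/2}\le\delta_0+C\sqrt t\,\varepsilon$.

Next, (11) gives $\mathbb ES(\tilde f)\le2M\varepsilon^2+MD\log2$. Set $a(x):=1\wedge|\tilde f(x)-\bar f_t(x)|^2$, so that $\sum_ma(X^m_t)\le4\sigma^2S(\tilde f)+2\zeta_t$. Because $e^{-a}\le1-a/2$ on $[0,1]$,

$$\mathbb E_{\mathbb P}\exp\Big(\frac M2\int a\,dg_t-\sum_ma(X^m)\Big)\le1.$$

Another application of (11) yields

$$\frac12\,\mathbb E\int a\,dg_t\le\varepsilon^2+4\sigma^2(2\varepsilon^2+D)+2(\delta_0+C\sqrt t\,\varepsilon)^2.$$

Finally, $\mathsf d_1(\tilde f,\bar f_t)\le(\int a\,dg_t)^{1/2}+\mathsf h(g_t,\gamma)$ and $\mathbb E\,\mathsf d_1(\tilde f,f_t)^2\le\varepsilon^2$. The triangle inequality gives (10). ∎

## B PROOFS OF THEOREM 3 AND COROLLARY 1

We apply Thrms. 1 and 2 to a Sobolev class, and then show that Alg. 1 follows the resulting process (4).

### B.1 The Sobolev class

Take $\mathcal F:=H^s(\mathbb R^d;\mathbb R^D)$ and $R(f):=\frac\lambda2\|f\|_{H^s}^2$, where $\|f\|^2_{H^s}:=\sum_{j=0}^s\binom sj\|\nabla^jf\|_{L^2}^2$. The scalar space $H^s$ has reproducing kernel $\mathsf k(x-x')$, with $\mathsf k(z):=\int\cos(w\cdot z)\mu(dw)$. This kernel has two bounded derivatives. The standing assumption on $R$ follows from the Sobolev embedding and weak compactness.

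**Assumption 2.** Let the derivatives of $w$ of orders $1,\dots,s$ be bounded by $b$, and set $J_\delta:=\mathrm{id}+\delta w$. For small $\delta$ and $j\le s$, the chain rule gives

$$|\nabla^j(f\circ J_\delta)-(\nabla^jf)\circ J_\delta|\le C\delta b\sum_{i\le j}|\nabla^if|\circ J_\delta,\qquad|\det\nabla J_\delta-1|\le C\delta b.$$

Changing variables shows that $w$ is $Cb$-admissible. Taking $w=\nabla\psi_t$, we obtain $\Lambda\le C\Lambda_s$.

**Assumption 3.** Set $r:=5\sqrt{D\log M}$. By the Cauchy–Schwarz inequality and (12),

$$g_t(\mathbb R^d\setminus[-r,r]^d)\le\big((1+\chi^2)\,2d\,e^{-r^2/2}\big)^{1/2}\le CM^{-6D}\qquad\forall t\in[0,\infty].\tag{18}$$

Set $a:=(\sigma^2/M)^{1/(2s+d)}$ and $v:=a^{2s-d}$. Then $a^{-d}=\lambda$, $v/(\lambda\sigma^2)=\lambda/M$, and $M^{-2}\le v\le1$.

Cover $[-r,r]^d$ with $O(\lambda r^d)$ cubes of side $a$. Let $V$ be the subspace of the scalar $H^s$ spanned by the Riesz representers of the following functionals:

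- the integrals over each cube against the monomials of degree less than $s$;
- the evaluations at those $x^m$ that lie outside $[-r,r]^d$.

If $u\perp V$, then $u$ vanishes at these outlying particles. On each cube, $u$ is orthogonal in $L^2$ to the polynomials of degree less than $s$. The Bramble–Hilbert lemma, the Sobolev embedding, and scaling then give $|u|^2\le Cv\|u\|_{H^s}^2$ on the cube.

Let $(u_j)$ be an orthonormal basis of $H^s$ whose first $n:=\dim V$ elements span $V$. By the above,

$$\sum_ju_j(z)^2=\mathsf k(0),\qquad\sum_{j>n}u_j(z)^2\le Cv,\qquad\forall z\in[-r,r]^d\cup\{x^1,\dots,x^M\}.\tag{19}$$

With $\xi_j$ i.i.d. $\mathcal N(0,I_D)$, let $\Pi$ be the law of $\sqrt{2/\lambda}\sum_j\xi_ju_j$. This is a continuous Gaussian process with covariance $2\mathsf k/\lambda$, so $\Pi$ does not depend on the basis. Let $\kappa_{f,\mathbf x}$ be the law of

$$\tilde f:=f+\sqrt{2/\lambda}\Big(\sqrt v\sum_{j\le n}\xi_ju_j+\sum_{j>n}\xi_ju_j\Big).$$

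Comparing coefficients,

$$\mathrm{KL}(\kappa_{f,\mathbf x}\|\Pi)\le\frac\lambda4\|f\|_{H^s}^2+\frac{Dn}2\log\frac1v\le\frac{R(f)}2+Dn\log M.$$

The difference $\tilde f-f$ is centred, and $\mathbb E|\tilde f(z)-f(z)|^2/\sigma^2\le C\lambda/M$ at every $z$ in (19). With $\alpha:=0$, and using (18), the other two terms on the left of (5) are therefore at most $C\lambda$. So (5) holds with

$$\omega(z):=C\lambda M^{-1}(\log M)^{d/2+1}+D\log M\cdot\mathbf 1\{z\notin[-r,r]^d\}.$$

By (18), $\eta\le C\lambda M^{-1}(\log M)^{d/2+1}$. Hence $\varepsilon\le C\varepsilon_M$, and the conclusions of Thrm. 3 hold for $f_t$ at $t:=Kh\in[\log M,\log M+1]$.

### B.2 Discretization

Below, $c$ denotes absolute constants, and $\mathrm{poly}$ denotes quantities bounded by $C(M(1+|\mathbf Y|))^c$. Recall that $1\le\lambda\le M$ and $\sigma^{-2}\le M$.

**Features.** We have $\varphi(x)\cdot\varphi(x')=\mathsf k_h(x-x')$, where $\mathsf k_h(z):=\sum_j\mu_j\cos(w_j\cdot z)$. Rounding never increases $|w|$, so $|\varphi|$ and $|\nabla\varphi|$ are bounded independently of $h$. Rounding moves the retained frequencies by at most $\sqrt{dh}$, and the discarded ones satisfy $\int_{|w|>h^{-1/2}}|w|d\mu\le C\sqrt h$. Therefore,

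$$|\mathsf k_h(z)-\mathsf k(z)|+|\nabla\mathsf k_h(z)-\nabla\mathsf k(z)|\le C\sqrt h\,(1+|z|).$$

View $\mathbf y$ as an $M\times D$ matrix, and set $\mathbf K:=(\mathsf k(x^m-x^{m'}))_{m,m'}$. The ridge regression formulae read

$$U=\frac\lambda2\mathrm{tr}\big[\mathbf y^T(\mathbf K+\lambda\sigma^2I)^{-1}\mathbf y\big],\qquad\hat f(z)=\mathbf y^T(\mathbf K+\lambda\sigma^2I)^{-1}\big(\mathsf k(z-x^m)\big)_m.$$

Let $\theta_*(\mathbf x)$ be the maximizer of $\ell(\cdot,\mathbf x)$, and let $U_h$ be the corresponding minimum in (3). Then $U_h$ and $f_{\theta_*(\mathbf x)}$ obey the same formulae with $\mathsf k_h$ in place of $\mathsf k$. All the inverses have norm at most $M$. It follows that $\nabla U$ is $\mathrm{poly}$-Lipschitz, and that

$$|\nabla U_h-\nabla U|\le\mathrm{poly}\cdot\sqrt h(1+|\mathbf x|),\qquad|f_{\theta_*(\mathbf x)}(z)-\hat f(z)|\le\mathrm{poly}\cdot\sqrt h(1+|\mathbf x|+|z|).\tag{20}$$

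**Parameters.** The function $-\ell(\cdot,\mathbf x)$ is quadratic, with Hessian between $\lambda I$ and $LI$, and $L/\lambda\le CM^2$. Its linear and quadratic coefficients are bounded by $\mathrm{poly}$ and are $\mathrm{poly}$-Lipschitz in $\mathbf x$. Hence $|\theta_k|$ and $|\theta_*|$ are at most $\mathrm{poly}$, and $\theta_*$ is $\mathrm{poly}$-Lipschitz. The lag $\delta_k:=|\theta_k-\theta_*(\mathbf X_k)|$ then satisfies

$$\delta_{k+1}\le(1-\lambda/L)\delta_k+\mathrm{poly}\cdot|\mathbf X_{k+1}-\mathbf X_k|.$$

Also, $\nabla_{\mathbf x}S(f_\theta)$ is bounded by $\mathrm{poly}$, and is $\mathrm{poly}$-Lipschitz in $\theta$, on a ball containing all these parameters.

**Particles.** Let $\bar{\mathbf X}_u$ be the usual Brownian interpolation of the particles, with drift $b_u:=\nabla_{\mathbf x}\ell(\theta_k,\mathbf X_k)$ for $u\in[kh,(k+1)h)$. This drift is $-\mathbf X_k$ plus a term bounded by $\mathrm{poly}$. Unrolling the recursions for $\mathbf X_k$ and $\delta_k$, we find that, for $u\in[kh,(k+1)h]$,

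$$\|\mathbf X_k\|_{L^8}\le CM^c,\qquad\|\bar{\mathbf X}_u-\mathbf X_k\|_{L^8}\le CM^c\sqrt h,\qquad\|\delta_k\|_{L^4}\le CM^c\big((1-\lambda/L)^k+\sqrt h\big).\tag{21}$$

By the envelope theorem, $\nabla U_h(\mathbf x)$ equals $\nabla_{\mathbf x}S(f_\theta)$ at $\theta=\theta_*(\mathbf x)$. So (20) gives

$$|b_u+\bar{\mathbf X}_u+\nabla U(\bar{\mathbf X}_u)|\le\mathrm{poly}\cdot\big(\delta_k+\sqrt h(1+|\mathbf X_k|)+|\bar{\mathbf X}_u-\mathbf X_k|\big).$$

Given $(\mathbf X_0,\mathbf Y)$, the drift of (4) is Lipschitz. Girsanov's theorem, used as in Dalalyan (2017), and (21) yield

$$\mathrm{KL}\big(\mathrm{Law}(\bar{\mathbf X}_t,\mathbf Y)\,\|\,\mathrm{Law}(\mathbf X_t,\mathbf Y)\big)\le\frac14\int_0^t\mathbb E|b_u+\bar{\mathbf X}_u+\nabla U(\bar{\mathbf X}_u)|^2du\le CM^ch,$$

where $\mathbf X_t$ solves (4) and $\bar{\mathbf X}_t$ is the final state of Alg. 1.

If $c_0$ is large enough, Pinsker's inequality shows that these two laws are within $C/M$ in total variation. Enlarging $c_0$ if necessary, (20) and (21) give $\mathbb E\,\mathsf d_\sigma(f_{\rm out},\hat f(\bar{\mathbf X}_t,\mathbf Y))^2\le C/M$. Since $\mathsf h$ and $\mathsf d_1$ are bounded and $\varepsilon_M^2\ge1/M$, the bounds for $f_t$ carry over to $f_{\rm out}$. This proves Thrm. 3. ∎

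### B.3 Proof of Corollary 1

**Truncation.** Let $\bar f$ have bounded derivatives of orders $1,\dots,s$. Set $f(x):=\bar f(x)\zeta(x/r)$, where $\zeta$ is a smooth, compactly supported cutoff equal to $1$ on $[-1,1]^d$. Then $\|f\|_{H^s}^2\le Cr^{d+2}$. By the Cauchy–Schwarz inequality and (18),

$$B(f)-B(\bar f)\le\frac1{2\sigma^2}\mathbb E\big[|Y-f(X_0)|^2;\ X_0\notin[-r,r]^d\big]\le C/M.$$

Therefore,

$$\varepsilon_M^2\le B(\bar f)+C\lambda M^{-1}(\log M)^{d/2+1}.\tag{22}$$

**Part (a).** Consider first the OU flow $(\nu_t)$ started at $\nu$. With $v_t:=1-e^{-2t}(1-\tau^2)\ge\tau^2$,

$$\log\frac{\nu_t(x)}{\gamma(x)}=\frac12\Big(1-\frac1{v_t}\Big)|x|^2+\log\mathbb E\exp\Big(\frac{e^{-t}Z\cdot x}{v_t}-\frac{e^{-2t}|Z|^2}{2v_t}\Big)+\text{const}.$$

Here $|1-1/v_t|\le e^{-2t}/\tau^2$. The derivatives of the second term are cumulants of the bounded vector $e^{-t}Z/v_t$ under a tilted law. So the gradient at zero is $O(e^{-t})$, and every higher derivative is $O(e^{-2t})$ uniformly in $x$. Also, $\int\nu^2/\gamma<\infty$ by convexity. Thus $\nu$ satisfies Assumpt. 1 and has $\Lambda_s<\infty$ for every $s$.

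Under (I1), $g_t=\nu_{t+t_0}$, where $t_0:=-\frac12\log(1-\sigma^2)\le\sigma^2$. So the same bounds hold for $g_t$, uniformly in $M$.

Let $\bar f(x):=\sqrt{1-\sigma^2}\,x$. The laws $\rho$ and $\gamma(x)p_{\bar f}(y|x)$ have the same conditional law of $x$ given $y$, and their $y$-marginals are $\nu$ and $\gamma$. Applying the chain rule in both orders, and then de Bruijn's identity,

$$B(\bar f)=\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}(\nu_{t_0}\|\gamma)=\int_0^{t_0}\!\!\int|\nabla\log(\nu_u/\gamma)|^2d\nu_u\,du\le C\sigma^2.$$

Since $\sigma^2=1/M$ and $\lambda=M^{2d/(2s+d)}$, (22) gives the Hellinger bound.

For the bound on $\mathsf d_1$, let $T_{t_0}^\nu$ be the inverse probability flow of $\nu$ at time $t_0$, so that $T^\nu=T^\nu_{t_0}\circ T_\infty$. Apply (10) with $T_{t_0}^\nu$ as the reference map. By (17), $|T^\nu_{t_0}(x)-x|\le C\sigma^2(1+|x|)$, so $\delta_0\le C\sigma$.

**Part (b).** We have $(g_t/\gamma)(x)=\varrho_v(e^{-t}x)$, where $v:=1-e^{-2t}$ and $\varrho_v:=\varrho*\mathcal N(0,vI_d)\ge\inf\varrho$. The derivatives of $\varrho_v$ up to order $\beta$ are bounded. Those of order $\beta+i$ are $O(v^{(\delta-i)/2})$ for $i=1,2$.

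In the chain rule for $\nabla^j\log\varrho_v$ with $j\le\beta+2$, each term has at most one factor of order above $\beta$. Hence

$$\|\nabla^j\psi_t\|_\infty\le Ce^{-jt}\quad(1\le j\le\beta),\qquad\|\nabla^j\psi_t\|_\infty\le Ce^{-jt}v^{\delta/2-1}\quad(\beta<j\le\beta+2).$$

As $\varrho$ is bounded, $\chi<\infty$. So Assumpt. 1 holds and $\Lambda_s<\infty$.

Here $\nu=\mathsf N\nu_0$, $B(\mathrm{id})=0$, and $\lambda=M^{d/(2\beta+d)}$. By (22) and the bound $\|p-p'\|_{L^1}\le2\mathsf h(p,p')$,

$$\mathbb E\|p_{f_{\rm out}}-\mathsf N\nu_0\|_{L^1}=\tilde O\big(M^{-\beta/(2\beta+d)}\big).$$

The operator $\mathsf N$ is a contraction on $L^1$, so we may replace $p_{f_{\rm out}}$ with $\mathsf N\nu_0$ in the estimator. The remaining error is $(I-\mathsf N)^n\nu_0$. Iterating the Taylor bounds $\|(I-\mathsf N)u\|_{L^1}\le C\sigma^i\|\nabla^iu\|_{L^1}$, for $i=1,2$, shows that its norm is $O(\sigma^\beta)=O(M^{-\beta/(2\beta+d)})$.

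**Part (c).** The conditions on $g_0$ were checked in (a). We have $B(\bar f)=0$ and $\lambda/M=O(M^{-2s/(2s+d)})$, so the claim follows from (22). ∎

## C PROOF OF THEOREM 4

Here, $C$ denotes absolute constants. Each $f\in\mathcal F$ is bounded by $\sup|\bar f|$ and is $e^{\mathrm{len}(f)}$-Lipschitz, and the sublevel sets of $\mathrm{len}$ are closed. So the standing assumption holds. For any block $\phi$, we have $\mathrm{len}(f\circ(\mathrm{id}+\delta b_t\phi))\le\mathrm{len}(f)+\delta b_t$. Thus $b_t\phi$ is $4b_t$-admissible, and Assumpt. 2 holds with $\Lambda=4\Lambda_{\mathcal B}$.

Let $\mathsf m:=\frac12(\gamma+M^{-1}\sum_m\delta_{x^m})$. We prove below that, for each integer $n\ge1$, there is a law $\Pi$ on a countable set of networks with the following property. For every $f\in\mathcal F$ and $\mathbf x$, some $\tilde f$ in this set satisfies

$$\|\tilde f-f\|_{L^2(\mathsf m)}^2\le\frac{Ce^{4\,\mathrm{len}(f)}}n,\qquad-\log\Pi(\tilde f)\le CnP\Big(\log(And)+\frac{|\mathbf x|^2}{Md}\Big).\tag{23}$$

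We may assume that $\epsilon$ is below a small absolute constant, as the claim is trivial otherwise. Set $l:=\log(AMd(1+\chi^2))$, $\alpha:=\epsilon/D$, and $n:=\lceil D/(\sigma\epsilon)^2\rceil$. Then $n\alpha\sigma^2\ge1/\epsilon$ and $nPl/M\le2\epsilon$. In particular, $n\le M$.

Let $\kappa_{f,\mathbf x}$ be the point mass at the first $\tilde f$, in a fixed enumeration, that satisfies (23). Since $(1-\alpha)|u+u'|^2\le|u|^2+|u'|^2/\alpha$,

$$M\mathsf d_\sigma(\tilde f,f)^2+[(1-\alpha)S(\tilde f)-S(f)]_+\le\frac{2M}{\alpha\sigma^2}\|\tilde f-f\|^2_{L^2(\mathsf m)}\le CM\epsilon\,e^{4\,\mathrm{len}(f)}.$$

This is at most $R(f)/2$ if $C_1$ is large enough. So (5) holds with $\omega(z):=CnPM^{-1}(l+|z|^2/d)$.

For $0\le c\le1/8$, Jensen's inequality, the Cauchy–Schwarz inequality, and (12) give

$$\log\int e^{c|z|^2/d}dg_t\le\frac{8c}d\log\int e^{|z|^2/8}dg_t\le\frac{4c}d\Big(\log(1+\chi^2)+\frac d2\log2\Big)\le8cl.$$

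Hence $\eta\le C\epsilon$. As $R(\bar f)/M=C_1\epsilon$, the theorem follows from (7). ∎

*Proof of (23).* By bounded convergence, we may replace $f$ with a finite network of total weight $r\le\mathrm{len}(f)+1$, at an arbitrarily small cost in $L^2(\mathsf m)$. If $r>n$, we replace it with $\bar f$, at a cost of at most $r\le e^{2r}/\sqrt n$. So assume that $r\le n$.

We first reduce the depth. Split the layers greedily into consecutive groups of total weight at most $r/n$, with any heavier layer forming its own group. Two adjacent groups together weigh more than $r/n$, so there are at most $2n$ groups.

Let group $i$ have total weight $w_i$, and let $\bar\phi_i$ be the weighted average of its blocks. Set $w_i':=w_i$ if $w_i\le r/n$, and $w'_i:=0$ otherwise. The group maps $z$ to within $w_i'^2$ of $z+w_i\bar\phi_i(z)$.

Replace each group, independently, with the single layer $\mathrm{id}+w_i\phi$, where $\phi$ is one of its blocks drawn with probability proportional to its weight. Fix an input, and let $E_i$ be the root mean square distance between the two networks' states after $i$ groups. The sampling error $w_i(\phi-\bar\phi_i)$ is conditionally centred, with second moment at most $w_i'^2$. Therefore,

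$$E_i^2\le\big((1+w_i)E_{i-1}+w_i'^2\big)^2+w_i'^2.$$

By induction, $E_i\le e^{w_1+\dots+w_i}(\Sigma_i+\sqrt{\Sigma_i})$, where $\Sigma_i:=\sum_{j\le i}w_j'^2\le r^2/n$. By Fubini's theorem, some realization is within $Ce^{2r}/\sqrt n$ of the original network in $L^2(\mathsf m)$.

We now discretize. Let $j\ge1$ be the least integer with $4^j\ge d+|\mathbf x|^2/M$, and set $\delta:=2^{-j}n^{-2}$. Round the weights down to multiples of $\delta$, and replace each block with its approximation at accuracy $\delta$. On input $x$, all states have norm at most $|x|+r$. So the output changes by at most $e^r\delta(2n+r(1+|x|+r))$, whose norm in $L^2(\mathsf m)$ is at most $Ce^{2r}/\sqrt n$.

For each $j$, there are at most $[(1+n/\delta)(A/\delta)^P]^{2n}$ rounded networks. Let $\Pi$ spread mass $2^{-j}$ uniformly over them. Then $-\log\Pi(\tilde f)\le CnP\log(An2^j)$. Since $4^j\le4d\,(1+|\mathbf x|^2/(Md))$, (23) follows. ∎
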